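# Can Every Independence-Based Procedure Ignore Data Dependence? Sharp Thresholds for Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan (2026) showed that injected Gaussian noise restores the coverage of an independence-based interval for the jump in a regression discontinuity design (RDD) whose errors have unknown, summable covariances. We ask whether one randomization can do this for all procedures at once. It must turn $T$ dependent observations into a sample that is close in total variation to $m$ independent observations with the same regression function, a uniform running variable and Gaussian errors.

For a regular fixed design and known integer smoothness $S\ge1$, we find the exact order of the threshold for $m$. If normalized weighted sums of the errors are only known to have bounded variance, it is $(T\log T)^{2S/(2S+1)}$. If their tails are also $O(\exp(-cy^\tau))$, with $0<\tau\le2$, it is $T^{4S/(4S+2-\min(\tau,1))}$. When $m$ is of smaller order, binwise least squares followed by noise injection succeeds. When $m$ is of larger order, the worst-case distance tends to one for every randomization. In the variance-only case and for $\tau<1$, this failure occurs with uncorrelated errors whose weighted sums are all asymptotically normal. For $\tau\ge1$ it occurs with Gaussian errors that have summable covariances.

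We also find the threshold for every window around the cutoff that is at least as wide as the optimal bandwidth. The variance-only threshold extends to dependent random running variables.

## 1 Introduction

In a sharp RDD, treatment is assigned when a running variable passes a cutoff, and the jump of the regression function there identifies a causal effect (Hahn, Todd and van der Klaauw, 2001). An empirical study does much more with its data than compute one interval. It selects bandwidths, tests the polynomial specification, looks for jumps at placebo cutoffs, and reports bias-corrected or bias-aware intervals (Lee and Lemieux, 2010; Calonico, Cattaneo and Titiunik, 2014; Armstrong and Kolesár, 2018). These steps are usually justified under independence.

Consider the model
$$
Y_t=f(x_t)+\varepsilon_t,\quad t=1,\dots,T,\qquad \theta(f)=f(0+)-f(0-), \tag{1}
$$
where $f$ has smoothness $S$ on each side of zero and the errors have unknown dependence. Yuan (2026) proposed a *validity recovery* procedure for this model. It adds the average of about $T^{2S/(2S+1)}/l_T$ Gaussian draws to an estimator of $\theta(f)$, where $l_T\to\infty$ slowly. The injected noise dominates the estimation error, so summable covariances are enough for asymptotically exact coverage.

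The broader aim of that work is to let researchers use independence as a default. Its result concerns intervals for one scalar, while a default must cover everything done with the data. We formalize this requirement.

Fix a window half-width $w\in(0,1]$. Let $\mathbb Q^m_{f,w}$ be the law of $m$ independent pairs
$$
X_i^*\sim U(-w,w],\qquad Y_i^*=f(X_i^*)+G_i,\qquad G_i\sim N(0,1)\text{ independent of }X_i^*. \tag{2}
$$

**Definition 1 (Universal validity recovery).** A *recovery mapping* $\mathcal R$ is a randomized function of the data that returns $m$ pairs. For a function class $\mathcal F$ and a class $\mathcal D$ of error laws, its error is
$$
\Delta(\mathcal R;\mathcal D)=\sup_{f\in\mathcal F}\ \sup_{P\in\mathcal D}\ \big\|\mathcal L_{f,P}(\mathcal R(\text{data}))-\mathbb Q^m_{f,w}\big\|_{\rm TV}.
$$
The mapping is *universal* if $\Delta(\mathcal R;\mathcal D)\to0$.

Apply any procedure to the recovered sample. Its size, power and coverage are then within $\Delta$ of their values under (2), including the effect of any data-driven tuning. The infimum of $\Delta$ over mappings is the deficiency of Le Cam (1964), with the error law treated as part of the parameter.

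This paper has three goals.

- **G1 (Diagnosis).** Decide whether a slowly diverging loss of sample size suffices for all procedures.
- **G2 (Recovery).** Construct a universal mapping with $m$ as large as possible, without modeling the dependence.
- **G3 (Exact cost).** Prove that no mapping attains a larger order of $m$.

Let $b=T^{-1/(2S+1)}$ be the usual optimal bandwidth. Under the assumptions of Section 3.1, and for $b\le w\le1$, the answer is given by the following threshold $m_*$.

| Restriction on normalized weighted sums of errors | Threshold $m_*$ | Value at $w=1$ |
|---|---|---|
| Bounded variance, or any fixed number of bounded moments | $\{T\log(ew/b)\}^{2S/(2S+1)}$ | $\asymp(T\log T)^{2S/(2S+1)}$ |
| Tails $\exp(-cy^\tau)$, $0<\tau<1$ | $(Tw^{\tau/2})^{4S/(4S+2-\tau)}$ | $T^{4S/(4S+2-\tau)}$ |
| Tails $\exp(-cy^\tau)$, $1\le\tau\le2$, or Gaussian with bounded variance | $(T\sqrt w)^{4S/(4S+1)}$ | $T^{4S/(4S+1)}$ |

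The smallest achievable error tends to zero if $m/m_*\to0$ and to one if $m/m_*\to\infty$.

At $w=b$ all rows equal $T^{2S/(2S+1)}$. Thus Yuan's effective sample size is available for every procedure confined to that window. On the whole support, universal recovery loses a power of $T$, and the power depends on the tails.

Section 2 addresses G1. Section 3 achieves G2 and G3 for fixed designs, and Section 4 treats random designs. Proofs are in the appendices.

## 2 Limits of a Slowly Diverging Factor

The obvious extension of Yuan's procedure adds independent noise with slowly diverging variance to every observation. This already fails for a bin-based specification test of the kind recommended by Lee and Lemieux (2010).

**Example 1.** Let $f=0$. Split the observations into $d\le T/2$ groups of equal size, and let $j(t)$ be the group of $t$. Put
$$
\varepsilon_t=\eta_t+\sqrt{d/T}\,g_{j(t)},
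$$
where all $\eta_t$ and $g_j$ are independent standard normal variables. The off-diagonal covariances in each row sum to less than one.

Add noise of variance $l_T$ to each observation, and let $\bar Y_j$ be the resulting group means. Using the correct marginal variance, the independence-based statistic is
$$
\frac{(T/d)\sum_j\bar Y_j^2}{1+l_T+d/T}\ \sim\ \frac{2+l_T}{1+l_T+d/T}\,\chi^2_d .
$$
If $d\to\infty$ and $l_T=o(\sqrt d)$, the chi-square test rejects the true null with probability tending to one.

This failure could be blamed on the particular repair. The next proposition applies to every method. It uses the notation of Section 3.1.

**Proposition 1.** *Let Assumption 1 hold and $w=1$. There are finite sets $\mathcal G_T\subset\mathcal F_S(M)$ with the following properties.*

*(i) If $m/(T^{2S/(2S+1)}\log T)\to\infty$, then under (2) the hypothesis $f=0$ can be tested against $\mathcal G_T$ with both error probabilities tending to zero.*

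*(ii) In model (1), every test of $f=0$ with level $\alpha$ over $\mathcal D_0(2)$ has power at most $\alpha$ at some $f\in\mathcal G_T$, even when the errors are independent $N(0,1)$.*

The proof trades a random mean against a covariance, a familiar device (see, for example, Yap, 2026). It shows that a polynomial loss is unavoidable for an ordinary testing problem. The exact thresholds need different arguments.

## 3 Universal Validity Recovery for Fixed-Design RDD

### 3.1 Model setups and assumptions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Constants $c,C$ do not depend on $T$, $m$ or $w$.

**Assumption 1 (Fixed design).** The points $x_t\in[-1,1]$ are deterministic and may depend on $T$. There is a fixed function $\Psi$, with difference quotients on $[-1,1]$ between two positive constants, such that
$$
D_T:=\sup_{|x|\le1}\Big|T^{-1}\sum_t\mathbf 1[x_t\le x]-\Psi(x)\Big|=o(\log T/\sqrt T).
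$$

This is the design condition of Yuan (2026).

**Assumption 2 (Smoothness).** The integer $S\ge1$ is known, $M>0$ is fixed, and $\mathcal F=\mathcal F_S(M)$. This class consists of the functions $f$ such that, for every interval $I$ contained in $[-1,0]$ or in $(0,1]$, some polynomial $q$ of degree at most $S$ satisfies $\sup_I|f-q|\le M|I|^S$.

The class contains all functions with $|f^{(S)}|\le M$ on each side of zero. For a suitable $M$, the functions considered by Yuan (2026) satisfy the condition near the cutoff.

**Assumption 3 (Unknown dependence).** For fixed $\Lambda\ge1$ and $\tau\in[0,2]$, the law of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)$ belongs to $\mathcal D_\tau(\Lambda)$. This means that $\mathbb E\varepsilon=0$ and, for every unit vector $u$,

- **D1.** $\mathbb E\langle u,\varepsilon\rangle^2\le\Lambda$;
- **D2.** if $\tau>0$, also $\mathbb E\exp(|\langle u,\varepsilon\rangle|^\tau/\Lambda)\le2$.

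The condition $\sup_t\sum_s|\mathrm{Cov}(\varepsilon_t,\varepsilon_s)|\le\Lambda$ implies D1, so $\tau=0$ covers the dependence allowed by Yuan (2026). For a suitable $\Lambda$, the case $\tau=2$ covers Gaussian errors with summable covariances. It also covers bounded errors in unknown independent clusters of bounded size.

Put $\kappa=\min(\tau,1)/2$ and define
$$
m_*=\begin{cases}\{T\log(ew/b)\}^{2S/(2S+1)},&\tau=0,\\ (Tw^\kappa)^{2S/(2S+1-\kappa)},&\tau>0,\end{cases}
\qquad
H(d)=\begin{cases}\log(ed),&\tau=0,\\ d^{\kappa},&\tau>0.\end{cases} \tag{3}
$$
Let $h=m_*^{-1/(2S)}$. For $b\le w\le1$ and large $T$, substitution gives
$$
T^{-2/5}\le h\le b,\qquad m_*\asymp Th\,H(d)\quad\text{for positive integers } d\asymp w/h. \tag{4}
$$

### 3.2 Observations and motivations

Suppose we fit $f$ linearly on bins of width about $h$, using $d\asymp w/h$ parameters, and draw $m$ Gaussian observations around the fit. The draws are displaced from (2) by the bias and by the stochastic error of the fit.

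**Observation 1: the bias must be small.** The bias is deterministic, and its squared length over the draws is $O(mh^{2S})$. We choose $h$ so that this vanishes.

**Observation 2: the stochastic error need not be small.** Its expected squared length can be of order $m/(Th)$. Requiring this to vanish as well restricts us to $m=o(T^{2S/(2S+1)})$. However, D1 makes the error small in each fixed direction, and a long random vector with this property can be invisible in Gaussian noise. Lemma D.1 shows that $m/(Th)=o(H(d))$ is enough.

**Motivation.** By (4), the two requirements balance at $m=m_*$.

### 3.3 Validity recovery

The mapping $\mathcal R_*$ has two steps.

**Step 1. Binwise fit.** Let $J=\lceil w/h\rceil$. Divide each of $(-w,0]$ and $(0,w]$ into $J$ equal half-open bins. On each bin, fit a polynomial of degree $S$ by ordinary least squares. Call the result $\hat f$.

**Step 2. Noise injection.** Independently of the data, draw $X_i^*$ and $G_i$ as in (2). Return the pairs $(X_i^*,\hat f(X_i^*)+G_i)$, $i\le m$.

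The mapping uses neither $M$ nor $\Lambda$, and it estimates no feature of the dependence.

**Theorem 1 (Recovery below the threshold).** *Let Assumptions 1–3 hold and $b\le w\le1$. For all large $T$ and all $m\ge1$,*
$$
\Delta(\mathcal R_*;\mathcal D_\tau(\Lambda))\le C\big\{(m/m_*)^{1/3}+m_*^{-1/12}\big\}.
$$
*In particular, $\mathcal R_*$ is universal if $m=o(m_*)$. Smoothness is needed only inside the window.*

**Corollary 1 (Procedures near the cutoff).** *Under the same assumptions, let $\tau=0$ and $w=b$. Let $m=\lfloor T^{2S/(2S+1)}/l_T\rfloor\to\infty$, where $l_T\to\infty$. Uniformly over $f$, the error law and all confidence sets, coverage on the recovered sample differs from coverage under (2) by $o(1)$.*

*For example, fit one polynomial of degree $S$ on each side of the recovered sample, and form the usual normal interval for $\theta(f)$ with unit error variance. Its coverage tends uniformly to $1-\alpha$, and its length is $O_{\mathbb P}(\sqrt{l_T}\,T^{-S/(2S+1)})$.*

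The example has the rate obtained by Yuan (2026). The first statement gives the same protection to any other analysis of that sample.

**Remark 1 (What is preserved).** The recovered sample carries the regression function on the window. It does not carry the original error distribution or the density of the running variable.

**Remark 2 (Repetitive generation).** Repeating Step 2 $K$ times is the same as drawing $Km$ pairs. The repetitions therefore behave jointly as independent samples from (2) whenever $Km=o(m_*)$.

### 3.4 The exact cost of ignoring dependence

A general recovery mapping may be nonlinear, use observations outside the window, and try to learn the dependence. It may also know $S$, $M$, $\Lambda$ and $\tau$. None of this improves the order of $m$.

**Theorem 2 (Failure above the threshold).** *Let Assumptions 1–3 hold with $\Lambda\ge8$. Let $b\le w\le1$ and $m/m_*\to\infty$.*

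*(i) (No universal mapping.) $\inf_{\mathcal R}\Delta(\mathcal R;\mathcal D_\tau(\Lambda))\to1$.*

*(ii) (No tailored mapping.) There is a randomized confidence set $\mathcal C$ for $f$, based on $m$ pairs, such that*
$$
\inf_f\mathbb Q^m_{f,w}(f\in\mathcal C)\to1,\qquad \sup_{\mathcal R}\ \inf_{f,P}\ \mathbb P_{f,P}\{f\in\mathcal C(\mathcal R(Y))\}\to0 .
$$

*(iii) (Restricted errors.) Both statements hold over the following smaller families of error laws.*

- *If $\tau<1$: a family with identity covariance matrix, in which $\langle u,\varepsilon\rangle$ converges in law to $N(0,1)$ uniformly over unit vectors $u$, with any prescribed finite number of uniformly bounded moments.*
- *If $\tau\ge1$: the Gaussian laws with unit variances and $\sup_t\sum_{s\ne t}|\mathrm{Cov}(\varepsilon_t,\varepsilon_s)|\le1$.*

We highlight three points.

**Why recovery fails.** A mapping that passes on the signal must also pass on a trace of the dependence.

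For $\tau<1$, the error contains a block of components, each exchangeable with the signal. A mapping that makes the signal visible must make many members of that block visible. In an independent sample, no block has that many visible members.

For $\tau\ge1$, the errors in neighborhoods of design points are correlated through a hidden matching. We show that preserving the signal forces positive agreement between matched neighborhoods in the output. An independent sample has too little such agreement.

**When modeling dependence helps.** If Gaussian errors have a known covariance $\Sigma\preceq\Lambda I$, adding $N(0,\Lambda I-\Sigma)$ makes all $T$ errors independent at a constant cost in variance. For $\tau<1$, in contrast, the failure occurs with the covariance known exactly. Correct studentization and asymptotic normality of every linear estimator do not prevent it.

**Scope.** The confidence set in (ii) is constructed for the proof and concerns the whole function. The theorem does not say that intervals for $\theta(f)$ must lose a power of $T$. Corollary 1 shows that they need not.

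### 3.5 Comparison with earlier work

Song (2016) and Leung (2022) obtain dependence-robust tests of moment conditions by resampling. Remark 1 of Leung (2022), credited there to Eric Auerbach, describes a test based on dominating Gaussian noise. Yuan (2026) develops noise injection for RDD. Noack, Olma and Rothe (2026) treat RDD with observed clusters. These results concern particular statistics.

Le Cam's comparison of experiments has been applied to nonparametric regression with independent errors (Brown and Low, 1996), unknown variances (Carter, 2007), fractional Gaussian noise (Schmidt-Hieber, 2014) and Gauss–Markov noise (Dette and Kroll, 2021). In those papers the form of the dependence is specified.

Approximate independence in total variation can also be obtained by spacing observations under mixing (Berbee, 1979), or by subsampling in smooth network models (arXiv:2612.49079). Han and Niles-Weed (2024) give related bounds for exchangeable mixtures. Assumption 3 supplies none of these structures.

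The closest work in method is sample amplification (Axelrod et al., 2020, 2022). It enlarges an independent sample, and shows that simulation can be easier than learning by a factor $\sqrt d$. We use its idea of a verifier who knows the true distribution. Our verifier also knows the dependence, which the mapping must remove. Lemma D.1 starts from the standard second-moment identity for Gaussian mixtures (Ingster and Suslina, 2003). To our knowledge, the thresholds (3) and the two converse constructions are new.

## 4 Universal Validity Recovery for Random-Design RDD

Now let $Y_i=f(X_i)+\varepsilon_i$, $i\le n$, where the running variables may also be dependent. Define $b$, $m_*$ and $h$ as before, with $T=n$ and $\tau=0$.

**Assumption 4 (Random design).** The joint law of $\{(X_i,\varepsilon_i)\}_{i\le n}$ belongs to $\mathcal P(\Lambda)$, for a fixed $\Lambda$. This means that the $X_i$ have a common density on $[-1,1]$ between $1/\Lambda$ and $\Lambda$, that $\mathbb E[\varepsilon_i\mid X_i]=0$, and that every bounded measurable $g$ satisfies
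$$
\mathrm{Var}\Big(\sum_i g(X_i)\Big)+\mathrm{Var}\Big(\sum_i g(X_i)\varepsilon_i\Big)\le\Lambda n\,\mathbb Eg(X_1)^2 .
$$

The assumption requires neither mixing nor strict exogeneity. It holds in Example 1 of Yuan (2026). There each individual copies the preceding running variable with a fixed probability below one, and the errors are independent of the design and have summable covariances.

**Theorem 3.** *Let Assumptions 2 and 4 hold and $b\le w\le1$. Put $m_*=\{n\log(ew/b)\}^{2S/(2S+1)}$.*

*(i) If $m/m_*\to0$, then $\Delta(\mathcal R_*;\mathcal P(\Lambda))\to0$.*

*(ii) If $m/m_*\to\infty$ and $\Lambda\ge8$, then $\inf_{\mathcal R}\Delta(\mathcal R;\mathcal P(\Lambda))\to1$. This remains true if the running variables are independent and uniform.*

If the least-squares fit in a bin is not unique, any solution may be used. Within this class, dependence among the running variables does not change the threshold.

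## 5 Conclusions

One randomization can transfer all procedures for the independent Gaussian RDD model to data with unknown weak dependence. At the scale of the optimal bandwidth, an arbitrarily slowly diverging loss of sample size suffices. On the whole support the loss is polynomial. We have found the threshold at every intermediate scale and for every tail class in Assumption 3.

The results do not determine the limiting error when $m\asymp m_*$. They also leave open how far stationarity would raise the thresholds, since the errors in our converse constructions need not be stationary.

## Appendix A. Proof of Results in Section 2

The following notation is used in all lower bounds. Fix a nonzero smooth function $\phi$, supported in $(0,1)$, with $0\le\phi\le1$. Divide $(0,w]$ into $d$ equal cells, and set
$$
\phi_j(x)=\phi(dx/w-j+1),\qquad f_v=a\sum_{j=1}^dv_j\phi_j,\qquad a=c_0(w/d)^S. \tag{A.1}
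$$
Take $0<c_0\le M/\|\phi^{(S)}\|_\infty$. Then $f_v\in\mathcal F_S(M)$ whenever $\max_j|v_j|\le1$.

Let $\Phi$ be the $T\times d$ matrix with entries $\phi_j(x_t)$. Let $n_0$ be the largest number of design points in a cell. If $D_T=O(w/d)$, then
$$
\|\Phi\|^2\le n_0\le CTw/d. \tag{A.2}
$$

**Proof of Proposition 1.** Choose a power of two $d\in[1/b,2/b)$. Take $c_0$ small enough that $a^2n_0\le1$. Let $\mathcal G_T$ consist of the functions $f_\vartheta$, where $\vartheta$ ranges over the rows of a Hadamard matrix of order $d$ and their negatives.

For (i), note that $R=\sum_if_\vartheta(X_i^*)^2$ does not depend on $\vartheta$. The ratio $R/(ma^2)$ converges in probability to a positive constant, so $R/\log T\to\infty$ in probability. Reject if $\max_\vartheta\sum_if_\vartheta(X_i^*)Y_i^*>R/2$. Given the design, both error probabilities are at most $2de^{-R/8}$.

For (ii), choose $\vartheta$ uniformly and let $\eta\sim N(0,I)$ be independent of it. The vector $a\Phi\vartheta+\eta$ has mean zero and covariance $I+a^2\Phi\Phi^\top\preceq2I$. It is therefore an admissible data vector under $f=0$. Its law is also the average of the data laws over $\mathcal G_T$ with independent standard normal errors. Hence the average power is at most $\alpha$. ∎

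## Appendix B. Proof of Results in Section 3

We repeatedly use the bound $\|N(\mu,I)-N(\mu',I)\|_{\rm TV}\le|\mu-\mu'|/2$.

### B.1 Proof of Theorem 1

The bound is trivial if $m>m_*$. Discarding pairs cannot increase total variation, so it suffices to consider $m_*^{3/4}\le m\le m_*$.

**Step 1 (Design and bias).** Every bin $I$ has length between $h/2$ and $h$. Let $q$ be a polynomial of degree at most $S$. The variation of $q^2\mathbf 1_I$ is at most $C\sup_Iq^2$. Integration by parts gives
$$
\Big|T^{-1}\sum_{x_t\in I}q(x_t)^2-\int_Iq^2\,d\Psi\Big|\le CD_T\sup_Iq^2 .
$$
By (4), $D_T=o(h)$. Equivalence of norms on the polynomials of degree at most $S$ then yields
$$
\sum_{x_t\in I}q(x_t)^2\asymp Th\sup_Iq^2. \tag{B.1}
$$

Now take $q$ from Assumption 2. On $I$, the function $\mathbb E\hat f-q$ is the least-squares fit of $f-q$. Its sum of squares over the design points in $I$ is at most $CThM^2h^{2S}$. Thus (B.1) gives $\sup_{(-w,w]}|\mathbb E\hat f-f|\le Ch^S$. Removing this bias changes the law of the output by at most
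$$
C\sqrt m\,h^S=C(m/m_*)^{1/2}.
$$

**Step 2 (Stochastic error).** We have $J\le2/h\le2m_*^{1/2}$. The number of $X_i^*$ in a bin is binomial, with mean $m/(2J)\ge m_*^{1/4}/4$. By Chernoff's inequality, all these counts are at most $m/J$, except with probability at most
$$
2J\exp(-m_*^{1/4}/12)\le Cm_*^{-1/12}.
$$

Condition on a design $X^*$ with this property. The vector $((\hat f-\mathbb E\hat f)(X_i^*))_{i\le m}$ equals $W\varepsilon$, where $W$ is a fixed matrix of rank at most $d=2J(S+1)$. Applying (B.1) in each bin gives
$$
\|W\|^2\le\rho:=\frac{Cm}{JTh}.
$$

**Step 3 (Masking).** Express $W\varepsilon/\sqrt\rho$ in an orthonormal basis of the range of $W$, adding zero coordinates if the rank is below $d$. The resulting vector satisfies Assumption 3. By (4), $\rho d/H(d)\le Cm/m_*$. Lemma D.1 therefore gives
$$
\|\mathcal L(G+W\varepsilon)-N(0,I_m)\|_{\rm TV}\le C(m/m_*)^{1/3}.
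$$
Averaging over $X^*$ and adding the errors from Steps 1 and 2 completes the proof. ∎

**Proof of Corollary 1.** The first statement follows from Theorem 1. Under (2) and given the design, the polynomial estimator of the jump is Gaussian. Its standard deviation is the norm of its weight vector, which is $O_{\mathbb P}(m^{-1/2})$. By polynomial reproduction and Cauchy–Schwarz, its ratio of bias to standard deviation is $O(\sqrt m\,b^S)=O(l_T^{-1/2})$, uniformly in $f$. Theorem 1 transfers these conclusions to the recovered sample. ∎

### B.2 Proof of Theorem 2

Part (ii) implies part (i). We prove (ii) using only errors of the kinds listed in (iii). By passing to subsequences, we may assume that $w/b$ is bounded or tends to infinity.

If $z$ is centered Gaussian with variance at most $2$, then $|z|^\tau\le1+z^2$ gives
$$
\mathbb E\exp(|z|^\tau/8)\le e^{1/8}\sqrt2<1.7. \tag{B.2}
$$

**Step 1 (Bounded $w/b$).** Use (A.1) with $d=1$ and independent $N(0,1)$ errors. Then $a^2\asymp1/m_*$ and $a^2n_0=O(1)$. Let $k_0=\lfloor(m/m_*)^{1/3}\rfloor$, and consider the functions $f_{k/k_0}$ for $1\le k\le k_0$.

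Since $a\sqrt m/k_0\to\infty$, the rounded least-squares estimate $\hat k$ under (2) equals $k$ with probability tending to one, uniformly in $k$. Let $\mathcal C$ be $\mathcal F_S(M)$ with the functions $f_{k/k_0}$, $k\ne\hat k$, removed.

In model (1), a sufficient statistic has law $N(\mu_k,1)$, with $0\le\mu_k\le a\sqrt{n_0}$. The maximum of these densities has integral at most $1+a\sqrt{n_0}$. Any rule therefore identifies a uniformly chosen $k$ with probability at most $(1+a\sqrt{n_0})/k_0\to0$. This proves (ii) in this case.

**Step 2 (Reduction to signs).** From now on $w/b\to\infty$. Use (A.1) with $d=2\lceil w/h\rceil\to\infty$, and write $H=H(d)$. By (4) and (A.2),
$$
a^2\asymp1/m_*,\qquad a^2n_0\le C/H,\qquad m/d\to\infty. \tag{B.3}
$$
Set
$$
A=\min\{(m/m_*)^{1/3},\sqrt{\log d}\}\to\infty,\qquad\gamma=A/\sqrt d .
$$
For $\vartheta\in\{-1,1\}^d$, let $\mathbb S_\vartheta$ be the law of independent signs $\zeta_1,\dots,\zeta_d$ with $\mathbb E\zeta_j=\gamma\vartheta_j$. We claim that one randomized statistic of the $m$ pairs has law within $o(1)$ of $\mathbb S_\vartheta$ under $\mathbb Q^m_{f_\vartheta,w}$, uniformly in $\vartheta$.

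Retain a Poisson number of pairs, with mean $m/2$. This number exceeds $m$ with probability $o(1)$. Up to that error, the samples in the $d$ cells are independent. After translation, cell $j$ has one of two laws, $P_+$ or $P_-$, according to $\vartheta_j$.

Given the running variables, the distance between these laws is $\mathbb P(|G_1|\le a\sqrt{R_j})$, where $R_j$ is the sum of $\phi_j(X_i^*)^2$ over retained pairs. Moreover, $dR_j/m\to\frac14\int\phi^2$ in probability. Hence, for large $T$, some event $F$ satisfies
$$
\nu:=P_+(F)-P_-(F)\ge c\min\{1,a\sqrt{m/d}\}\ge2\gamma .
$$
In each cell, draw a sign with conditional mean
$$
\frac{2\gamma}{\nu}\Big\{\mathbf 1_F-\frac{P_+(F)+P_-(F)}2\Big\}\in[-1,1].
$$
Its mean under $P_\pm$ is $\pm\gamma$. This proves the claim.

**Step 3 (A sufficient criterion).** It is enough to construct a finite family, indexed by $\iota$, of sign vectors $\vartheta_\iota$, error laws $P_\iota$ and sets $\mathcal E_\iota\subset\{-1,1\}^d$ with three properties.

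- **C1.** $\min_\iota\mathbb S_{\vartheta_\iota}(\mathcal E_\iota)\to1$.
- **C2.** Choose $\iota$ uniformly, and generate $Y$ from $f_{\vartheta_\iota}$ and $P_\iota$. Then $\mathbb P(\zeta\in\mathcal E_\iota)\to0$, uniformly over all randomized functions $\zeta$ of $Y$.
- **C3.** Each error vector has an independent Gaussian summand with covariance at least $I/2$.

Indeed, choose constants $c_\iota$, with $|c_\iota|\le1/(T+m)$, so that the functions $f_{\vartheta_\iota}+c_\iota$ are distinct. These functions belong to $\mathcal F_S(M)$. The shifts change the target laws by $o(1)$ in total variation. By C3 the same holds for the data laws.

With $\zeta$ the statistic of Step 2, define
$$
\mathcal C=\mathcal F_S(M)\setminus\{f_{\vartheta_\iota}+c_\iota:\ \zeta\notin\mathcal E_\iota\}.
$$
Then C1 gives the first limit in (ii). The second follows by applying C2 to the statistic computed from $\mathcal R(Y)$.

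**Step 4 (Hidden blocks: construction for $\tau<1$).** If $\tau=0$, let $p$ be any fixed positive even integer. If $0<\tau<1$, let $p$ be an even integer of order $d^{\tau/2}/\log d$. In both cases $p\log d\asymp H$ and $H^2=o(d)$. Put
$$
K=\lceil H/A\rceil\to\infty,\qquad k=\lceil K/\sqrt A\rceil,
$$
and take the sign vectors $s_1,\dots,s_N$ from Lemma D.2.

An index $\iota$ consists of a partition $\mathcal B$ of $\{1,\dots,N\}$ into blocks of size $K$, an element $i_0$, and a sign $\sigma_0$. Put $\vartheta_\iota=\sigma_0s_{i_0}$.

To generate the errors, choose a block $B$ uniformly from $\mathcal B$ and draw independent uniform signs $\sigma_i$. Set
$$
V=\sum_{i\in B}\sigma_is_i,\qquad\varepsilon=a\Phi V+\eta,\qquad\eta\sim N(0,I-\Gamma),
$$
where $\eta$ is independent of $V$ and
$$
\Gamma=\mathrm{Cov}(a\Phi V)=\frac{a^2K}{N}\,\Phi\sum_{i=1}^Ns_is_i^\top\Phi^\top .
$$
The matrix $\Gamma$ does not depend on $\iota$.

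We check that this law is well defined and admissible. For a unit vector $u\in\mathbb R^d$, let $z=\langle u,V\rangle/\sqrt K$. For even $r\le p$, Khintchine's inequality, Jensen's inequality and Lemma D.2(a) give
$$
\mathbb Ez^r\le r^{r/2}\frac1N\sum_{i=1}^N\langle u,s_i\rangle^r\le(2r)^r. \tag{B.4}
$$
Lemma D.2(b) gives $|z|\le2\sqrt d$.

By (B.3), the projection of $a\Phi V$ on any unit vector is such a variable $z$, multiplied by a factor of at most $a\sqrt{n_0K}\le C/\sqrt A$. Thus $\|\Gamma\|\to0$. The errors are well defined, have identity covariance, and satisfy C3. Their normalized weighted sums converge uniformly to $N(0,1)$, with the moment bounds claimed in (iii).

When $0<\tau<1$ we must also check D2. We claim that $\mathbb P(|z|>y)\le Ce^{-cy^\tau}$. It suffices to consider $y$ between a large constant and $2\sqrt d$.

- If $y\le p^{1/\tau}$, choose an even $r\in[y^\tau-2,y^\tau]$. By (B.4), the probability is at most $(2y^{\tau-1})^r\le e^{-r}$.
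- If $y>p^{1/\tau}$, choose $r=p$. The probability is at most $(2p^{1-1/\tau})^p\le e^{-cp\log d}\le e^{-c'y^\tau}$.

Now use $|y+y'|^\tau\le|y|^\tau+|y'|^\tau$, independence and (B.2). The expectation in D2 is at most $1.7(1+o(1))<2$.

**Step 5 (Hidden blocks: C1 and C2).** Call $i$ *visible* if $|\langle\zeta,s_i\rangle|\ge A\sqrt d/2$. Let $\mathcal E_\iota$ be the event that $i_0$ is visible and that no block of $\mathcal B$ contains $k$ visible elements other than $i_0$.

Under $\mathbb S_{\vartheta_\iota}$, the variable $\langle\zeta,\vartheta_\iota\rangle$ has mean $A\sqrt d$ and variance at most $d$. So $i_0$ is visible with probability at least $1-4/A^2$.

Fix $k$ elements of a block, none equal to $i_0$, and let $u$ be a signed sum of their vectors. Lemma D.2 gives $|u|^2\le4kd$ and $\mathbb E\langle\zeta,u\rangle\le kA\sqrt d/4$. By Hoeffding's inequality,
$$
\mathbb S_{\vartheta_\iota}\{\langle\zeta,u\rangle\ge kA\sqrt d/2\}\le e^{-kA^2/128}\le e^{-H\sqrt A/128}.
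$$
If all $k$ elements are visible, this event occurs for some choice of signs. There are at most $N3^K=e^{O(H)}$ choices of block, elements and signs. A union bound proves C1.

For C2, choose $\iota$ uniformly. Then $B$ is a uniform $K$-subset, independent of $i_0$, and $\mathbb P(i_0\in B)=K/N$. Condition on $i_0\notin B$, on the set $B^+=B\cup\{i_0\}$, and on the signs attached to its elements. The element $i_0$ is then uniform on $B^+$.

The data equal $a\Phi(\sigma_0s_{i_0}+V)+\eta$, and the law of $\eta$ does not depend on $\iota$. Hence the data, and therefore $\zeta$, are conditionally independent of $i_0$. On $\mathcal E_\iota$, the set $B^+$ has at most $k$ visible elements, and $i_0$ is one of them. Consequently,
$$
\mathbb P(\zeta\in\mathcal E_\iota)\le\frac KN+\frac{k}{K+1}\to0 .
$$
This completes the case $\tau<1$.

**Step 6 (Hidden pairs: construction for $\tau\ge1$).** Now $H=\sqrt d$. An index $\iota$ consists of a perfect matching $\mathcal M$ of $\{1,\dots,d\}$ and a sign $\beta_e$ for each pair $e\in\mathcal M$. Let $e(j)$ be the pair containing $j$, and put $\vartheta_{\iota,j}=\beta_{e(j)}$. Define
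$$
\varepsilon_t=\frac1{\sqrt{2n_0}}\sum_jg_{e(j)}\phi_j(x_t)+\eta_t .
$$
Here all $g_e$ and $\eta_t$ are independent centered Gaussians, with
$$
\mathrm{Var}(g_e)=1,\qquad\mathrm{Var}(\eta_t)=1-\frac1{2n_0}\sum_j\phi_j(x_t)^2\ge\frac12 .
$$

Each error has variance one. It is correlated with at most $2n_0$ others, and each such covariance lies in $[0,1/(2n_0)]$. The law is therefore of the kind stated in (iii). It belongs to $\mathcal D_\tau(8)$ by (B.2), and it satisfies C3.

Let $\Xi=\sum_{\{j,j'\}\in\mathcal M}\zeta_j\zeta_{j'}$ and
$$
\mathcal E_\iota=\{\langle\zeta,\vartheta_\iota\rangle\ge A\sqrt d/2,\ \ \Xi\le A\sqrt d\}.
$$
Under $\mathbb S_{\vartheta_\iota}$, the variable $\Xi$ has mean $A^2/2$ and variance at most $d/2$. Chebyshev's inequality, applied to both statistics, gives C1.

**Step 7 (Hidden pairs: finitely many labels).** Choose $\iota$ uniformly. The data can be written as
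$$
Y_t=\frac1{\sqrt{2n_0}}\sum_jU_{e(j)}\phi_j(x_t)+\eta_t,\qquad U_e=g_e+\lambda\beta_e, \tag{B.5}
$$
where $\lambda^2=2a^2n_0\le C/\sqrt d$.

Round $\arctan U_e$ toward zero to a multiple of $1/(A\sqrt d)$, and let $\omega_e$ be the tangent of the result. This *label* takes at most $4A\sqrt d$ values. By the mean value theorem,
$$
|U_e-\omega_e|\le\frac{1+U_e^2}{A\sqrt d},\qquad\text{so}\qquad\mathbb E\sum_e(U_e-\omega_e)^2\le\frac C{A^2}.
$$
Replace $U_e$ by $\omega_e$ in (B.5). By (A.2) and the lower bound on $\mathrm{Var}(\eta_t)$, the joint law of $(\iota,Y)$ changes by at most $C/A$ in total variation. It suffices to prove C2 in this modified model.

Write $\omega_j=\omega_{e(j)}$ and $\omega=(\omega_1,\dots,\omega_d)$. The output $\zeta$ is now a function of $\omega$ and independent randomness. This has two consequences.

(a) Given $(\mathcal M,\omega,\zeta)$, the signs $\beta_e$ are independent, with means $\psi(\omega_e):=\mathbb E[\beta_e\mid\omega_e]$.

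(b) Given $(\omega,\zeta)$, the matching is uniform among those that pair equal labels. Indeed, the labels of the pairs are independent and identically distributed, so every such matching gives $\omega$ the same probability.

**Step 8 (Hidden pairs: C2).** Since $\mathbb E[\beta_e\mid U_e]=\tanh(\lambda U_e)$, Jensen's inequality gives $\mathbb E\psi(\omega_e)^2\le C/\sqrt d$.

For each label $\ell$ that occurs, let $n_\ell$ be the number of indices $j$ carrying it. Let $Z_\ell$ be the sum of their signs $\zeta_j$. With probability at least $1-C/\sqrt A$, the following three inequalities hold:
$$
\sum_j\psi(\omega_j)^2\le\sqrt{Ad}, \tag{B.6}
$$
$$
\langle\zeta,\vartheta_\iota\rangle\le\sum_\ell\psi(\ell)Z_\ell+\frac{A\sqrt d}4, \tag{B.7}
$$
$$
\Xi\ge\frac12\sum_\ell\frac{Z_\ell^2}{n_\ell}-5A\sqrt d. \tag{B.8}
$$
The first follows from Markov's inequality. The second follows from (a) and Chebyshev's inequality, because the conditional variance is at most $2d$. The third follows from (b), Lemma D.3 and Chebyshev's inequality.

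Suppose that these inequalities hold and that $\langle\zeta,\vartheta_\iota\rangle\ge A\sqrt d/2$. By (B.7), Cauchy–Schwarz and (B.6),
$$
\frac{A^2d}{16}\le\Big(\sum_\ell\psi(\ell)Z_\ell\Big)^2\le\sqrt{Ad}\,\sum_\ell\frac{Z_\ell^2}{n_\ell}.
$$
Then (B.8) gives $\Xi\ge(A^{3/2}/32-5A)\sqrt d$, which exceeds $A\sqrt d$ for large $T$. Thus $\zeta\notin\mathcal E_\iota$.

It follows that $\mathbb P(\zeta\in\mathcal E_\iota)\le C/\sqrt A$, however $\zeta$ is computed from the data. This proves C2 and the theorem. ∎

## Appendix C. Proof of Results in Section 4

**Proof of Theorem 3(i).** As before, we may assume $m_*^{3/4}\le m\le m_*$.

**Step 1 (Linearization).** For each bin $I$, let $\mathbf r_I$ be a vector of $S+1$ polynomials of degree at most $S$. Set them to zero outside $I$, and choose them orthonormal under the law of $X_1$. Then $\sup|\mathbf r_I|^2\le C/h$. Define
$$
\hat\Gamma_I=\frac1n\sum_i\mathbf r_I(X_i)\mathbf r_I(X_i)^\top,\qquad Z_I=\frac1n\sum_i\mathbf r_I(X_i)\varepsilon_i,\qquad\delta=\max_I\|\hat\Gamma_I-I_{S+1}\|.
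$$
Assumption 4 bounds the variance of each entry of $\hat\Gamma_I$ by $C/(nh)$. There are at most $4/h$ bins, and $h\ge(n\log(en))^{-1/3}$. Hence, for large $n$,
$$
\mathbb E\delta^2\le C/(nh^2)\le n^{-1/4}.
$$

Let $Z$ stack the vectors $Z_I$. By Assumption 4, $\sqrt nZ$ has mean zero and satisfies D1. Put $L=\sum_I\mathbf r_I^\top Z_I$.

On $\{\delta\le1/2\}$, relation (B.1) holds with $T=n$. The fit of the errors on $I$ is $\mathbf r_I^\top\hat\Gamma_I^{-1}Z_I$. Consequently,
$$
\sup_I|\hat f-f-L|\le Ch^S+C\delta h^{-1/2}|Z_I|.
$$

**Step 2 (Masking).** Condition on a design $X^*$ with at most $m/J$ points in each bin, as in Appendix B.1. We have
$$
\frac m{Jh}\,\mathbb E|Z|^2\le\frac{Cm}{nh}\le C\log n.
$$
By Cauchy–Schwarz, replacing $\hat f$ by $f+L$ changes the output law by at most
$$
4n^{-1/4}+C(m/m_*)^{1/2}+Cn^{-1/8}\sqrt{\log n}=o(1).
$$
The vector $(L(X_i^*))_{i\le m}$ equals $W\sqrt nZ$, where $W$ has rank at most $2J(S+1)$ and $\|W\|^2\le Cm/(Jnh)$. Step 3 of Appendix B.1 now applies. ∎

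**Proof of Theorem 3(ii).** Let the $X_i$ be independent and uniform. If $w/b$ is bounded, apply Step 1 of Appendix B.2 conditionally on the design, using $\mathbb E[a^2n_0]=O(1)$.

If $w/b\to\infty$, use the hidden blocks with $p=2$. Put $\varepsilon_i=f_V(X_i)+\eta_i$, where the $\eta_i$ are independent $N(0,1)$ and $V$, $X$ and $\eta$ are mutually independent. Then $\mathbb E[\varepsilon_i\mid X_i]=0$.

For bounded $g$, set $u_j=\mathbb E[g(X_1)\phi_j(X_1)]$. Since the cells are disjoint, $|u|^2\le(w/d)\,\mathbb Eg(X_1)^2$. By (B.4),
$$
\begin{aligned}
\mathrm{Var}\Big(\sum_ig(X_i)\varepsilon_i\Big)&\le n(1+a^2K)\,\mathbb Eg(X_1)^2+n^2a^2\,\mathbb E\langle u,V\rangle^2\\
&\le n\{1+a^2K+Cna^2Kw/d\}\,\mathbb Eg(X_1)^2 .
\end{aligned}
$$
The braces tend to one, because $na^2Kw/d=O(1/A)$ and $nw/d\to\infty$. Thus Assumption 4 holds.

The data depend on the index and the block only through $\vartheta_\iota+V$. Steps 2, 3 and 5 of Appendix B.2 therefore apply unchanged. ∎

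## Appendix D. Technical Lemmas

**Lemma D.1 (Gaussian masking).** *Let $\xi\in\mathbb R^d$ satisfy Assumption 3, and let $G\sim N(0,I_d)$ be independent of it. For every $\rho>0$,*
$$
\|\mathcal L(G+\sqrt\rho\,\xi)-\mathcal L(G)\|_{\rm TV}\le C_\Lambda\{\rho d/H(d)\}^{1/3}.
$$

**Lemma D.2 (Sign vectors).** *Let $d\to\infty$. Let $p\ge2$ be even and $K$ a positive integer, with $Kp\log d=o(d)$. For large $d$ there are a multiple $N\in[8d^p,9d^p]$ of $K$ and vectors $s_1,\dots,s_N\in\{-1,1\}^d$ such that:*

*(a) $N^{-1}\sum_i\langle u,s_i\rangle^r\le2r^{r/2}$ for every unit vector $u$ and every even $r\in[2,p]$;*

*(b) $|\sum_{i\in I}\sigma_is_i|^2\le4|I|d$ for every set $I$ of at most $K$ indices and all signs $\sigma_i$;*

*(c) $|\langle s_i,s_j\rangle|\le d/4$ for $i\ne j$.*

**Lemma D.3 (Random matchings).** *Partition $\{1,\dots,d\}$ into $L$ nonempty classes of even sizes $n_\ell$. Fix signs $\zeta_j$, with class sums $Z_\ell$. Let $\mathcal M$ be uniform among the perfect matchings that stay within classes, and put $\Xi=\sum_{\{j,j'\}\in\mathcal M}\zeta_j\zeta_{j'}$. Then*
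$$
\mathbb E\Xi\ge\frac12\sum_\ell\frac{Z_\ell^2}{n_\ell}-L,\qquad\mathrm{Var}(\Xi)\le8d.
$$

**Proof of Lemma D.1.** Put $x=\rho d/H(d)$. By enlarging $C_\Lambda$, we may assume $x^{2/3}\le1/(4\Lambda)$. Let $R=\rho d\,x^{-1/3}$ and $E=\{\rho|\xi|^2\le R\}$. Markov's inequality gives $\mathbb P(E^c)\le\Lambda x^{1/3}$.

The part of the law of $G+\sqrt\rho\,\xi$ that comes from $E$ has density
$$
q(y)=\mathbb E\big[\mathbf 1_E\exp(\sqrt\rho\,\langle y,\xi\rangle-\rho|\xi|^2/2)\big]
$$
with respect to $N(0,I_d)$. Let $(\xi',E')$ be an independent copy of $(\xi,E)$, and put $Z=\rho\langle\xi,\xi'\rangle$. Gaussian integration gives
$$
v:=\mathrm{Var}(q(G))=\mathbb E[\mathbf 1_{E\cap E'}(e^Z-1)].
$$
The total variation distance is at most $\mathbb P(E^c)+\sqrt v/2$. On $E\cap E'$ we have $|Z|\le R$.

*Case $\tau=0$.* Here $R=x^{2/3}\log(ed)\le\frac14\log(ed)$. By D1, $\mathbb E\langle\xi,\xi'\rangle^2\le\Lambda^2d$. Therefore
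$$
v\le e^R\,\mathbb E|Z|\le(ed)^{1/4}\Lambda\rho\sqrt d=\Lambda x\,e^{1/4}d^{-1/4}\log(ed)\le3\Lambda x.
$$

*Case $\tau>0$.* Let $z=\langle\xi,\xi'\rangle/|\xi'|$, with $z=0$ if $\xi'=0$. Conditioning on $\xi'$ and using D2 gives $\mathbb E\exp(|z|^{2\kappa}/\Lambda)\le6$. When $\tau>1$, this uses $|z|\le1+|z|^\tau$.

On $E\cap E'$ we also have $|Z|\le\sqrt{\rho R}\,|z|$. Since $2\kappa\le1$,
$$
|Z|\le R^{1-2\kappa}(\rho R)^\kappa|z|^{2\kappa}\le x^{2/3}|z|^{2\kappa}.
$$
Jensen's inequality yields $v\le6^{\Lambda x^{2/3}}-1\le5\Lambda x^{2/3}$. The stated bound follows in both cases. ∎

**Proof of Lemma D.2.** Draw the $s_i$ independently and uniformly.

Each of the $d^r$ entries of the tensor $N^{-1}\sum_is_i^{\otimes r}$ has variance at most $1/N$. Summed over $r\le p$, the expected squared Frobenius deviation is at most $2d^p/N\le1/4$. With probability at least $3/4$, every deviation is therefore at most one. Pairing with $u^{\otimes r}$ and using $\mathbb E\langle u,s_1\rangle^r\le r^{r/2}$ gives (a).

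For fixed $I$ and signs, the coordinates $y_j$ of $|I|^{-1/2}\sum_{i\in I}\sigma_is_i$ are independent and satisfy $\mathbb Ee^{y_j^2/4}\le\sqrt2$. So (b) fails for this choice with probability at most $e^{-d}2^{d/2}\le e^{-d/2}$. There are at most $(2N+1)^K=e^{o(d)}$ choices.

By Hoeffding's inequality, (c) fails with probability at most $2N^2e^{-d/32}\to0$. All three properties thus hold together with positive probability. ∎

**Proof of Lemma D.3.** Two given members of class $\ell$ are matched with probability $1/(n_\ell-1)$. Hence
$$
\mathbb E\Xi=\sum_\ell\frac{Z_\ell^2-n_\ell}{2(n_\ell-1)}\ge\frac12\sum_\ell\frac{Z_\ell^2}{n_\ell}-L.
$$

For the variance we use the standard switching argument (Wormald, 1999). Reveal, one step at a time, the partner of the smallest unmatched index. Exchanging two possible partners gives a bijection between the corresponding completions of the matching. It changes two pairs, so it changes $\Xi$ by at most $4$. The Doob martingale of $\Xi$ therefore has $d/2$ increments, each bounded by $4$. Thus $\mathrm{Var}(\Xi)\le8d$. ∎
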